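# On Lifts of Convex Polynomial Programmes: Second-Order Cones up to Degree Ten, No Bounded Width in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a programme with convex polynomial objective and constraints can be rewritten, using additional variables, in terms of small convex constraints. If all degrees are at most ten, we show that it can be rewritten as a second-order cone programme, whatever the number of variables.

No such result holds for all degrees. For every $k$ we construct a compact strictly convex set, given by one convex polynomial inequality, which is not an affine image of the solution set of finitely many convex constraints that each involve at most $k$ affine forms and are definable in a common o-minimal structure. In particular, convex polynomial programming cannot be lifted to $l_p$ programming, to second-order, power or exponential cone programming, or to semidefinite programming with blocks of bounded size. Both results are existence statements, without bounds on the size of the lifts or the examples.

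**Keywords:** convex polynomial programs, faithfully convex functions, extended formulations, second-order cone

## 1. Introduction

We consider the problem

$$\text{minimize } f_0(x)\quad\text{subject to}\quad x\in\mathcal R=\{x\in\mathbb R^n\mid f_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$

where all $f_i$ are convex polynomials.

The Frank-Wolfe attainment theorem has been extended to $l_p$ programmes by Terlaky [19], to convex quadratic constraints by Luo and Zhang [11], and to (1) by Belousov and Klatte [3]. Bank and Mandel [2] treated quasi-convex polynomials. Obuchowska [12] admitted in addition faithfully convex functions $F_i(c_i+B_ix)+\langle a_i,x\rangle+d_i$ with $B_is=0$ for every direction of recession $s$, and deduced that affine images of the feasible sets are closed.

Attainment passes to affine images, so one may ask whether this chain of classes really grows. Is every set in (1) an affine image of a set of Terlaky's type, or of a set defined by faithfully convex functions whose matrices $B_i$ have bounded rank?

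**Definition 1.1.** A *lift of width $k$* of $\mathcal R$ is a representation of $\mathcal R$ as an affine image of a set $\{w\mid A_j(w)\in C_j,\ j=1,\dots,l\}$, where the $A_j$ are affine maps into $\mathbb R^k$ and the $C_j$ are convex. It is *tame* if all $C_j$ are definable in one o-minimal expansion of the real field [6].

The number of constraints and of additional variables is unrestricted. Semialgebraic sets are tame, and so are sets defined using exponentials and real powers [20]. Convex quadratic, $l_p$, second-order cone, power cone and exponential cone programmes all have tame lifts of width three (see [4] for the standard splittings).

Helton and Nie [9] obtained semidefinite lifts under sos-convexity or positive curvature. Scheiderer obtained second-order cone lifts for closed convex semialgebraic sets in the plane [16], and for compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature [17]. In the other direction, Fawzi [7], Averkov [1] and Saunderson [15] excluded lifts with small blocks for sets with many neighbourly faces. Their argument does not apply to strictly convex sets. For polynomial-time minimization of a convex polynomial over a polyhedron, see [18].

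In this paper we prove that no width suffices for tame lifts of the sets (1), even for one constraint (Theorem 3.1). The examples are compact, smooth and strictly convex, so the curvature hypothesis in [17] cannot be omitted. We also prove that every convex polynomial of degree at most ten has a second-order cone representable epigraph (Theorem 4.1). Here neither sos-convexity nor any curvature condition is assumed.

Both proofs study supporting hyperplanes along the orbits of a weighted scaling. We use the factorization of slack functions of Gouveia, Parrilo and Thomas [8], a recurrence estimate of Turán's type, and the tensor criterion of [16]. Hahn series were used for related questions by Bodirsky, Kummer and Thom [5].

## 2. Auxiliary results on weighted homogeneous polynomials

Give the variables positive rational weights $\omega_i$, and put $y^\tau=(e^{-\omega_i\tau}y_i)_i$. A *form of degree $m$* is a real polynomial with $q(y^\tau)=e^{-m\tau}q(y)$. A *gauge* is a convex form that is positive away from the origin. A *slack function* is a function
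$$P(\tau)=\Lambda(\xi^\tau),$$
where $q$ is a gauge, $q(\xi)<1$, and $\Lambda$ is affine and nonnegative on $\{q\le1\}$.

**Lemma 2.1.** *Suppose that such a function satisfies*
$$P(k+1)>2^{k+1}\sum_{i=0}^kP(i).\tag{2}$$
*Then for large $N$ the set $\mathcal R=\{(y,s)\mid q(y)^N+s^2-s\le0\}$ has no tame lift of width $k$.*

**Proof:** By Lagrange duality, $\Lambda+\mu(q-1)\ge0$ everywhere for some $\mu\ge0$. Let $m$ be the degree of $q$. Since $q^N-1\ge N(q-1)$, the affine functions
$$\ell_t(y,s)=\Lambda(t^{-\omega}y)+\tfrac\mu N(t^{-Nm}s-1),\qquad t>0,$$
are nonnegative on $\mathcal R$. For small $t$ the point $X(t)=(t^\omega\xi,t^{Nm})$ lies in $\mathcal R$, and
$$\ell_t(X(te^{-i}))=P_N(i):=P(i)+\tfrac\mu N(e^{-Nmi}-1).$$
For large $N$ the function $P_N$ satisfies (2).

Suppose that $\mathcal R=\pi(S)$ is a tame lift of width $k$. We may replace $C_j$ by $A_j(S)$, so that $A_j$ maps the relative interior of $S$ into that of $C_j$. Fenchel duality [14] then gives $\ell_t\circ\pi=\sum_j\lambda_{j,t}\circ A_j$, with $\lambda_{j,t}$ affine and nonnegative on $C_j$. Choose these functions, and points $w(t)\in S$ above $X(t)$, definably in $t$. For integers $i,l$ the limit
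$$k_j(i-l)=\lim_{t\to0}\lambda_{j,te^{-l}}\bigl(A_jw(te^{-i})\bigr)$$
exists, because the expression is bounded and definable. It depends only on $i-l$. Moreover $k_j\ge0$ and $\sum_jk_j=P_N$.

The matrix $(k_j(i-l))$ has rank at most $k+1$, and $k_j$ is bounded on $i\ge0$. Hence on $i\ge0$ it satisfies a monic linear recurrence of order $k+1$ with all characteristic roots in the closed unit disc. Thus $k_j(k+1)\le2^{k+1}\sum_{i=0}^kk_j(i)$. Summing over $j$ contradicts (2) for $P_N$. □

The next lemma produces gauges. Let the variables be $X=(x,y)$, where $x$ has weight $\omega_0$ and all other weights are even multiples of $\omega_0$. A *family* is the multiset of roots $g(X)$ of a monic polynomial whose successive coefficients are forms of degrees $L,2L,\dots$. Its power sums are forms. Its *radius* is $\nu=\max|g|$, which is continuous and even in $x$.

**Lemma 2.2.** *Let $\nu_1,\dots,\nu_l$ be radii of families, and let $K$ be the part of the box $\{|x|\le1,\ |y_i|\le R_i\}$ where all $\nu_i\le1$. Assume:*

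(∗) *if $X\in K$ and $\nu_i(X)=1$, then $x\ne0$, exactly one member of the $i$-th family has modulus one, and $\nabla^2\nu_i(X)$ is positive definite on $\nabla\nu_i(X)^\perp$.*

*Let $X_0$ be interior to the box, with all $\nu_i(X_0)<1$, and let $V$ be a neighbourhood of $K$. Then some gauge $Q$ satisfies $Q(X_0)<1$ and $\{Q\le1\}\subset V$.*

**Proof:** Normalize $\omega_0=1$ and put
$$A=x^L+\sum_i(y_i^2/R_i^2+\eta x^{2\omega_i})^{L/2\omega_i}.$$
For small $\eta>0$ and a large, sufficiently divisible $L$, this is a gauge with $A(X_0)<1$, and $\{A\le1\}$ lies in the box. Its Hessian is positive definite where $x\ne0$. After taking powers, $A$ and all the families have the same even degree $L$. By the Łojasiewicz inequality there are $k$ and $c>0$ with $\nabla^2A\succeq c|x|^{kL-2}I$ on $\{A=1\}$. For even $N$ put
$$Q=A^{N+k}+\sum_iQ_i,\qquad Q_i=x^{kL}\sum_{g\text{ in family }i}g^N.$$

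We check convexity on the compact set $S=\{\max(A,\nu_1,\dots,\nu_l)=1\}\subset K$. Fix a small $\delta>0$.

Where $\nu_i\ge1-\delta$, the dominant member is real and analytic, and the others are smaller by a fixed factor. By (∗), $\nabla^2Q_i\succeq c\nu_i^NI$ there for large $N$.

Where $\nu_i\le1-\delta$, Cauchy's estimates give $\|\nabla^2Q_i\|=O(|x|^{kL-2}(1-\delta/2)^N)$.

At each point of $S$, either $A=1$ or some $\nu_i=1$. The corresponding term of $Q$ has Hessian at least $c|x|^{kL-2}I$, which dominates all terms of the second kind. So $Q$ is convex on $S$, and by homogeneity everywhere. Finally, $Q^{1/N}\to1$ uniformly on $S$. This gives the remaining assertions. □

For the third lemma, let $\Omega_1<\dots<\Omega_J$ be the weights of $y_1,\dots,y_J$. Let $\sigma$ be a further coordinate, on which the flow acts by $\sigma\mapsto\sigma+\tau$. Put
$$p_j=\frac{y_j-1+\Omega_j\sigma}{\Omega_j^2},\qquad u_j=\frac{y_j-e^{-\Omega_j\sigma}}{\Omega_j^2},\qquad \Phi=\sigma+\mu\Bigl(6p_1+\sum_{j\ge2}u_j\Bigr),\tag{3}$$
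and $K_0=\{\sigma\ge0,\ |y_j|\le1,\ p_j\ge0\text{ for all }j\}$. This set is invariant under the flow for $\tau\ge0$, and on it
$$u_j\ge-\sigma^2/2,\qquad |u_j|\le\min(\sigma/\Omega_j,\ 2/\Omega_j^2).\tag{4}$$

**Lemma 2.3.** *Let $T\ge1$, $J\ge2$ and $0<\mu<1/(18T+4)$. Suppose that $\Omega_J$ and all ratios $\Omega_j/\Omega_{j+1}^2$ are sufficiently small. Then for every point of $K_0$ the function $\tau\mapsto\Phi(\sigma+\tau,y^\tau)$ has at most one zero with $\operatorname{Re}\tau\ge-T$. This zero is real, and the derivative there is positive.*

**Proof:** Let $\tau=a+i\theta$ be a zero with $a\ge-T$. By invariance we may assume $a\le0$. Put $r=\max(1,\sigma,|\theta|)$ and $S_j=\sin(\Omega_j\theta)/(\Omega_j\theta)$. Constants $C$ may depend on $J,T,\mu$, but not on $\Omega$.

The flow multiplies $u_j$ by $e^{-\Omega_j\tau}$, and the value of $p_1$ at time $\tau$ is $p_1(\tau)=u_1e^{-\Omega_1\tau}+O(r^2)$. If $\Omega_jr\le1$, then $\cos\Omega_j\theta\ge1/2$ and $u_j\ge-r^2/2$. Otherwise $|u_j|\le2r^2$. So every term of the equation $\operatorname{Re}\Phi=0$ is at least $-Cr^2$. It follows that $|u_j|\le Cr^2$ for all $j$.

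Together with (4), this bounds $t_j=|u_jS_j|\Omega_je^{-\Omega_ja}$ by
$$t_j\le\min\Bigl(1.1\,\sigma,\ \ Cr^2\Omega_j,\ \ \frac{C(\sigma+1)}{\Omega_jr}\Bigr).$$
Thus $t_j\le(\sigma+1)/(10J)$ unless $r$ lies in an interval $[C^{-1}\Omega_j^{-1/2},C\Omega_j^{-1}]$. These intervals are disjoint, so $\sum_{j\ge2}t_j\le1.2(\sigma+1)$.

The equation $\operatorname{Re}\Phi=0$ also gives $\Omega_1\operatorname{Re}p_1(\tau)\le C\Omega_1/\Omega_2^2\le1$. Hence $(1-y_1\cos\Omega_1\theta)/\Omega_1\ge\sigma-3T-1$. For $|y|\le1$ and real $\phi$ we have $1-y\cos\phi\le3(1-y\sin\phi/\phi)$. Therefore
$$\frac{\operatorname{Im}p_1(\tau)}\theta=\frac{1-y_1e^{-\Omega_1a}S_1}{\Omega_1}\ge\frac{\sigma-1}3-3T,$$
and
$$\frac{\operatorname{Im}\Phi}{\mu\theta}\ge\frac1\mu+2\sigma-18T-2-1.2(\sigma+1)>0.$$
This excludes $\theta\ne0$. For $\theta=0$ the same estimate, with $S_j=1$, shows that the derivative is positive. Two real zeros are then impossible. □

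## 3. Convex polynomial constraints without lifts of bounded width

Let $\mathcal P$ be the closure of the set of slack functions under locally uniform convergence on $[0,\infty)$.

**Lemma 3.1.** *If $P\in\mathcal P$, then $P_1(\tau)=\int_0^\tau(\tau-t)P(t)\,dt$ belongs to $\mathcal P$.*

The idea is to realize approximately the convex set $z-\gamma(\sigma)\in(p-\sigma^2/2)\{q\le1\}$, where $\gamma''$ is the given orbit. The factor $p-\sigma^2/2$ has weight zero, so it must be imitated by forms. Lemma 2.3 makes this possible.

**Proof:** We may assume that $P(\tau)=\Lambda(\xi^\tau)$ is a slack function of a gauge $q(z)$ of degree $m$, with $\Lambda(z)=\Lambda_0-c\cdot z$. Put
$$\gamma(\sigma)=(\omega_i^{-2}e^{-\omega_i\sigma}\xi_i)_i,\qquad \tilde p=p-\sigma^2/2.$$
Fix a box $|z_i|\le R$ containing $\gamma([0,\infty))$ in its interior. Fix $\theta\in(0,1)$ with $q(\xi^\sigma/\theta)\le\theta$ for all $\sigma\ge0$. Let $\delta>0$ be small. All weights and exponents chosen below are rational.

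*Step 1: a convex function of $(\sigma,p,z)$.* Let
$$h=2\delta+\tilde p-\delta'\tilde p^2,\qquad \zeta=(z-\gamma(\sigma))/h.$$
Choose $R_1\ge5$ large and then $\delta'>0$ small. We can ensure that $h>0$ and $h'>(1+\theta)/2$ on $[-\delta,R_1]$, and that $q(\zeta)<1/2$ when $\tilde p\in[R_1-2,R_1]$, $\sigma\ge0$ and $z$ is in the box.

Along a straight line in $(\sigma,p,z)$,
$$h\ddot\zeta=\dot\sigma^2(h'\zeta-\xi^\sigma)-h''\dot{\tilde p}^2\zeta-2\dot h\dot\zeta.$$
If $q(\zeta)\ge\theta$, convexity gives $\nabla q\cdot\xi^\sigma\le\theta\,\nabla q\cdot\zeta$ and $\nabla q\cdot\zeta\ge q$. For $\ell=\log q(\zeta)-\kappa\sigma$ we obtain
$$\ddot\ell\ge\frac{(h'-\theta)\dot\sigma^2+|h''|\dot{\tilde p}^2-2h'\dot{\tilde p}(\dot\ell+\kappa\dot\sigma)}h-(\dot\ell+\kappa\dot\sigma)^2.$$
Choose $\kappa>0$ small and then an integer $k$ large. Then $\ddot\ell+k\dot\ell^2\ge c_0(\dot\sigma^2+\dot{\tilde p}^2)$ with $c_0>0$. We also require
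$$2^{1/k}e^{2\kappa}\le1+\delta,\qquad 2^{-1/k}\ge\theta,\qquad m_1:=k(m+\kappa)>2\max_i\omega_i.$$

Take a smooth cutoff $0\le\chi\le1$, supported in $(-\delta,R_1)$ and equal to one on $[-\delta/2,R_1-1]$. Put
$$G_0=\chi(\tilde p)\,e^{-k\kappa\sigma}q(\zeta)^k.$$
There is $\sigma_1\ge2$ such that $G_0<1/2$ for $\sigma\ge\sigma_1$ and $z$ in the box. Put $A=4\sigma_1/\delta$ and $s=\sigma+A\tilde p$. The set
$$Z=\{\sigma\ge0,\ s\ge0,\ |z_i|\le R,\ 1/2\le G_0\le2\}$$
is compact, and $\chi=1$ near it. On $Z$ the Hessian of $G_0$ is positive semidefinite, with kernel contained in $\{\dot\sigma=\dot p=0\}$. Adding a small positive multiple of $\sum_ie^{-(m_1-2\omega_i)\sigma}z_i^2$ makes it positive definite.

*Step 2: replacing it by a form.* The function $G_0$ is a sum of terms $(z-\gamma(\sigma))^\beta e^{-k\kappa\sigma}c_\beta(s-\sigma)$, with $c_\beta$ smooth and compactly supported.

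Each $c_\beta(d)$ can be approximated, with two derivatives and with error at most $\epsilon(1+e^{-k\kappa d})$, by linear combinations of $e^{-\alpha d}$ with rational $\alpha\in(0,k\kappa)$. Indeed, a continuous functional annihilating these exponentials is a distribution whose Laplace transform vanishes on a strip, so it is zero. After multiplication by $e^{-k\kappa\sigma}$, the error is at most $2\epsilon$ on the whole quadrant $\sigma,s\ge0$.

We obtain a form $G_1$ of degree $m_1$ in the variables $e^{-\lambda\sigma}$, $b=e^{-\lambda s}$ and $z$, where the first two have some weight $\lambda>0$. For $\sigma,s\ge0$ and $z$ in the box it satisfies $|G_1-G_0|<1/8$, and its Hessian in $(\sigma,p,z)$ is positive definite on $Z$. Also $|G_1|<1/8$ at $b=0$. Choose $T>2A+3$ so large that $|G_1|<1/2$ for all complex $b$ with $|b|\le e^{-\lambda T}$.

*Step 3: realizing $s$ as a root.* In (3), take $\mu=A/(J+5)$ and put
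$$p=\frac{6p_1+p_2+\dots+p_J}{J+5}.$$
Use $(\sigma,p_1,\dots,p_J,z)$ as coordinates. For fixed $J$ and $\Omega\to0$,
$$\Phi(\sigma+\tau,y^\tau)\longrightarrow\sigma+\tau+3\mu(\sigma+\tau)^2+A\tilde p\tag{5}$$
locally uniformly, with all derivatives.

From now on, $-s$ denotes the zero in Lemma 2.3, when it exists. At points of $K_0$ with $\sigma\le\sigma_1$ and $0\le s\le T$, the equation for $s$ and (4) bound all $p_j$ independently of $\Omega$. By (5), the limit of $s$ on this region is $\sigma+A\tilde p+O(\mu)$, where the error is measured in $C^2$ as a function of $(\sigma,p)$.

Choose $J$ so large that Lemma 2.3 applies and that the limit of $G_1$ still has a positive definite Hessian in $(\sigma,p,z)$ wherever $3/4\le G_1\le5/4$ in this region.

To obtain strict convexity in the individual $p_j$, put $v_j=e^{-\Omega_j\sigma}$ and $n_j=\lambda'/\Omega_j$, which we arrange to be integers. With $\mathsf T_n$ the Chebyshev polynomial, define
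$$W=e^{-(m_1-\lambda')\sigma}\sum_jy_j^{n_j}\,\mathsf T_{n_j}(v_j/y_j).$$
This is a form of degree $m_1$.

On $K_0$ we have $0\le v_j\le e^{y_j-1}\le(1+y_j^2)/2$. So both roots of $t^2-2v_jt+y_j^2$ lie in the closed unit disc, and $|W|\le J$. As $\Omega\to0$,
$$W\longrightarrow e^{-m_1\sigma}\sum_j\cos\bigl(\lambda'\sqrt{2p_j-\sigma^2}\bigr)$$
locally uniformly, with all derivatives. For small $\lambda'>0$, the limit has a positive definite Hessian in $(p_1,\dots,p_J)$ on the bounded region in question.

Choose $\eta>0$ small, and then $\Omega$ small and as in Lemma 2.3. Put $G=G_1+\eta W$. At every point of $K_0\times\text{box}$ with $0\le s\le T$ and $|G|=1$, we now have $G=1$ and $\sigma\le\sigma_1$, and the full Hessian of $G$ is positive definite.

*Step 4: passage to a gauge.* Fix a small $\tau_0>0$, and restrict to $|y_j|\le1-\epsilon'$, where $0<\epsilon'<1-e^{-\Omega_1\tau_0}$. The imaginary part of $p_j$ at time $a+i\theta$ is $\theta(1-y_je^{-\Omega_ja}S_j)/\Omega_j$. So $p_j$ satisfies the conclusion of Lemma 2.3 with some $T>0$.

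Introduce a variable $x$ of small weight $\omega_0$, such that all weights and exponents above are even multiples of $\omega_0$. Replace each exponential $e^{-\alpha\sigma}$ by $x^{\alpha/\omega_0}$, and each remaining $\sigma$ by $(1-x)/\omega_0$. Then $p_j$ and $\Phi$ become concave polynomials in $X=(x,y,z)$, positive at the origin.

For each such polynomial $\Psi$, the numbers $e^{\omega_0\tau}$ with $\Psi(X^\tau)=0$, padded with zeros, form a family. The corresponding values of $G$ at $b=e^{\lambda\tau}$, for $\Psi=\Phi$, form one more family.

We verify (∗) for these families and the box $|x|\le1$, $|y_j|\le1-\epsilon'$, $|z_i|\le R$. By symmetry, take $x\ge0$. Each $\Psi$ is a positive multiple of $\sigma$ plus terms which stay bounded at $X^\tau$ for $\operatorname{Re}\tau\ge-T$, uniformly in $\omega_0$. Thus a zero in this half-plane forces $\sigma$ to be bounded, and also $\tau$ modulo $2\pi i/\omega_0$. On bounded sets everything converges, with derivatives, as $\omega_0\to0$. By Hurwitz's theorem, the conclusions about zeros persist for small $\omega_0$, and so does the conclusion of Step 3. The bound on $W$ persists because $x^{\Omega_j/\omega_0}\le e^{-\Omega_j\sigma}$.

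The first families therefore cut out $p_j\ge0$ and $\Phi\ge0$, with a unique dominant member wherever the radius is one. In the last family, a member of modulus one can only come from the real zero $-s$ with $0\le s\le T$. There Step 3 gives (∗). Finally, in the first families only, replace $\Psi$ by the strictly concave polynomial $\Psi-\eta'|X|^2$, with $\eta'>0$ small. By continuity of roots, (∗) now holds for all the families.

Apply Lemma 2.2 with
$$X_0=\bigl(e^{-\omega_0\tau_0},\,(e^{-\Omega_j\tau_0})_j,\,\gamma(\tau_0)\bigr).$$
This point satisfies all the constraints strictly, since $z=\gamma(\sigma)$ there. We obtain a gauge $Q$ with $Q(X_0)<1$ and with $\{Q\le1\}$ arbitrarily close to being contained in $K$.

*Step 5: the slack function.* Put $\varphi(\sigma)=\Lambda_0\sigma^2/2-c\cdot\gamma(\sigma)$, so that $\varphi''=P\ge0$. Define the affine function
$$\Lambda_1=\Lambda_0p-c\cdot z-\varphi(0)-\varphi'(0)\sigma.$$
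For $\sigma\ge0$ we have $\Lambda_1\ge\Lambda_0\tilde p-c\cdot(z-\gamma(\sigma))$.

Consider points of $K$ with $\sigma+p\le2$. If the approximations above are close enough, (5) shows that $0\le s\le T$ and $\tilde p\ge-\delta/2$ there, and $|G|\le1$ gives $G_0\le2$. Hence $q(\zeta)\le1+\delta$, and so
$$c\cdot(z-\gamma(\sigma))\le(1+\delta)(\tilde p+2\delta)\Lambda_0.$$
Thus $\Lambda_1\ge-C\delta$ at these points, with $C$ independent of $\delta$. We may arrange that the same holds on $\{Q\le1,\ \sigma+p\le2\}$, with a larger $C$, and that $\sigma+p\ge-\delta$ on $\{Q\le1\}$.

For small $\tau_0$, both $\Lambda_1$ and $\sigma+p$ are $O(\delta)$ at $X_0$. Considering segments from $X_0$ in the convex set $\{Q\le1\}$, we get
$$\Lambda_1+C'\delta(1+\sigma+p)\ge0\quad\text{on }\{Q\le1\}.$$
Along the orbit of $X_0$, the coordinates $(\sigma,p,z)$ tend locally uniformly to $(\tau,\tau^2/2,\gamma(\tau))$ as $\tau_0,\Omega,\omega_0\to0$. At that point $\Lambda_1=P_1(\tau)$. Letting $\delta\to0$ completes the proof. □

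**Theorem 3.1.** *For every $k$ there is a convex polynomial $f$ such that $\mathcal R=\{f\le0\}$ is compact and strictly convex, $\nabla f\ne0$ on its boundary, and $\mathcal R$ has no tame lift of width $k$.*

**Proof:** The constant $1$ is a slack function. By Lemma 3.1, $\tau^{2j}/(2j)!\in\mathcal P$ for every $j$. For large $j$ this function satisfies (2), and therefore so does some slack function.

Take $f=q^N+s^2-s$ from Lemma 2.1. This polynomial is convex, coercive and somewhere negative, so its gradient does not vanish on $\{f=0\}$. If that set contained a segment, it would contain the whole line, which is impossible. □

**Corollary 3.1.** *There is a set (1) with one constraint that is not an affine image of the feasible set of any convex quadratically constrained, $l_p$, second-order cone, power cone or exponential cone programme. For each $k$, there is one that is not an affine image of a set defined by linear matrix inequalities of size at most $k$, or by tame faithfully convex inequalities with $\operatorname{rank}B_i\le k$.*

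## 4. Second-order cone representation of programmes of degree at most ten

Write $D_f(x,a)=f(x)-f(a)-\langle\nabla f(a),x-a\rangle$. The restriction on the degree enters through the following lemma.

**Lemma 4.1.** *Let $g$ be a gauge of degree one with weights $w_i\in\{\frac12,\frac14,\frac16,\frac18,\frac1{10}\}$. Let $g(\xi)=g(\alpha)=1$, and regard $P(r)=D_g(r^w\xi,\alpha)$ as a polynomial of degree $120$ in $s=r^{1/120}$.*

(i) *If $\xi=\alpha$, then $P/(s-1)^2$ has all its coefficients positive.*

(ii) *If $\xi\ne\alpha$, then $P$ is interior to the cone generated by the polynomials $s^j$ and $s^j(s-\lambda)^2$ of degree at most $120$.*

**Proof:** Let $c_m(y)=\sum_{w_i=1/m}y_i\partial_ig(y)$. If a monomial of $g$ has degree $a_m$ in the variables of weight $1/m$, then
$$12a_{10}+15a_8+20a_6+30a_4+60a_2=120.$$
Hence $5\mid a_{10}$, $2\mid a_8$ and $3\mid a_6$. So for $m=6,8,10$, the partial gradient in the variables of weight $1/m$ vanishes where these variables vanish. Convexity gives $c_m\ge0$.

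Convexity also excludes terms $z_iF(y)$, where $z_i$ has weight $1/2$ and $F$ is nonlinear. Thus $g=g_2(z)+g_1(y)$, with $g_2$ quadratic in the variables of weight $1/2$ and $g_1$ free of them.

Put $\mathsf G(w,t)=\min(w,t)(1-\max(w,t))$ and $\Theta_y(t)=\sum_mc_m(y)\mathsf G(1/m,t)$. This function is concave on $[0,\frac14]$ and on $[\frac14,1]$, and vanishes at $0$ and $1$. By Euler's identity, $\Theta_y(\frac14)=\frac34g_1+\frac14g_2$. Hence $\Theta_y>0$ on $(0,1)$ for $y\ne0$. Part (i) follows from the identity
$$P=120(s-1)^2\sum_{j=1}^{119}\Theta_\xi(j/120)\,s^{j-1}.$$

For (ii), the dual cone consists of the nonnegative log-convex sequences $L(j/120)$. We show that each nonzero one is positive on $P$.

If $L$ has a zero, it vanishes except at the two ends, and the end coefficients of $P$ are positive. Otherwise $L(w)=L(0)\rho^wL_0(w)$, where $\log L_0=-\sum_t\nu_t\mathsf G(\cdot,t)$ with $\nu_t\ge0$. Put $y=\rho^w\xi$, and let $L_0y=(L_0(w_i)y_i)_i$. The value of $L$ on $P$ is
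$$L(0)\bigl[g(y)-g(L_0y)+D_g(L_0y,\alpha)\bigr].$$
Since $\Theta>0$, the function $\lambda\mapsto g(L_0^\lambda y)$ decreases strictly unless $L_0\equiv1$. If $L_0\equiv1$, then $D_g(y,\alpha)>0$, because $y\neq\alpha$ and gauges are strictly convex. □

Below, all fields are real closed and contain $\mathbb R$. An element is *finite* if it is bounded by a real number. Finite elements form a valuation ring $\mathcal O$, with residue map $u\mapsto\bar u\in\mathbb R$. We write $u\lesssim v$, $u\ll v$ or $u\asymp v$ when $u/v$ is finite, infinitesimal or a unit of $\mathcal O$.

Given $E\subset F_1,F_2$, we work in $F_1\otimes_EF_2$ and mark elements of the second factor by a prime. We use the following notation.

- $B=\mathcal O_{F_1}\otimes_{\mathcal O_E}\mathcal O_{F_2}$, and $\mathfrak m\subset B$ is the ideal of elements with residue zero.
- $\Sigma$ is the cone of sums of squares of tensors of rank at most two.
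- $\Sigma_b\subset\Sigma$ is the cone of sums of terms $uv'(\phi-\psi')^2$, with $u,v\ge0$ and $u,v,\phi,\psi$ finite.

An element of $B$ with positive residue is a sum of products $uv'$ of positive finite elements (compare [16, Proposition 3.5]). This follows from the identity $2(\epsilon^2+uv')=(\epsilon+u)(\epsilon+v')+(\epsilon-u)(\epsilon-v')$.

We use Hahn fields $\mathbb R((\Gamma))$, into which all our fields embed [10]. Over a Hahn field $E$, every nested family of cosets of $\mathcal O_E$-submodules of $E^n$ has a common point. For $n=1$ this is spherical completeness, and the general case follows by projecting to a coordinate. Consequently, ultrametric norms on $E^n$ admit best approximations and orthogonal bases.

If $\psi\ge0$ is a convex univariate polynomial of bounded degree with $\psi(0)=0$, equivalence of norms gives
$$\psi(1)\asymp\sum_j|\psi_j|\asymp\psi'(1)-\psi(1),\tag{6}$$
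where $\psi_j$ are its coefficients. So for a convex polynomial $f$ we have $D_f(x,a)\asymp D_f(a,x)$, and each set $\{y\mid D_f(x+y,x)\lesssim h\}$ is an $\mathcal O$-module.

**Lemma 4.2.** *Let $f$ be a strictly convex polynomial of degree at most ten over a Hahn field $E$, with $f(0)=0$ and $\nabla f(0)=0$. Let $h>0$ lie in an extension of $E$. Suppose that either $h\in E$, or $h\not\asymp e$ for all $e\in E$. In a suitable basis of $E^n$, the polynomial $f_h(\xi)=f(h^w\xi)/h$ has finite coefficients, and its residue $g$ is strictly convex and positive away from $0$. In the first case we can take $w=0$. In the second case $g$ is as in Lemma 4.1.*

**Proof:** Let $f_j$ be the homogeneous parts of $f$. By (6), $\nu(y)=\max_j|f_j(y)/h|^{1/j}$ is an ultrametric norm up to finite factors. Choose an orthogonal basis $e_i$ of $E^n$. In the first case scale it so that $\nu(e_i)\asymp1$, and the claim follows.

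In the second case scale it so that $\nu(e_i)\asymp h^{-1/m_i}$, with $2\le m_i\le10$, and put $w_i=1/m_i$. Then $f_h$ is finite at finite points, so its coefficients $f_\beta h^{w\cdot\beta-1}$ are finite. They are infinitesimal unless $w\cdot\beta=1$. Thus $g$ is a nonnegative convex form of degree one.

The zero set of $g$ is a subspace invariant under the scaling. If it were nonzero, it would contain a nonzero vector with a single weight, contrary to orthogonality. Finally, restricting $g$ to the axes shows that each $m_i$ is even. □

The second case leads to the following setting. Let $H\in F_1$ and $H'\in F_2$ be positive elements that define the same cut in $E$, with $H\not\asymp e$ for all $e\in E$. Put
$$r=H/H',\qquad \sigma=r^{1/2}-1,\qquad U=\sigma^2.$$
Let $\mathcal C$ be the cone generated, over products $uv'$ of nonnegative finite elements, by the elements
$$r^a,\qquad r^a(r^b-\lambda)^2,\qquad (r^{1/2}\phi-\psi')^2,$$
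where $a,b\ge0$ are rational, $a+2b\le1$, $\lambda\in\mathbb R$, and $\phi,\psi$ are finite. Then $H'\mathcal C\subset\Sigma$. If $H,H'$ are finite, then $H'\mathcal C\subset\Sigma_b$.

Let $\mathcal N$ be the set of $z$ such that $CU\pm z\in\mathcal C$ for some real $C$. It is a $B$-module, and $\epsilon U\pm\mathfrak m\mathcal N\subset\mathcal C$ for every real $\epsilon>0$. It contains every real combination of powers $r^a$, $0\le a\le1$, with a double zero at $r=1$. To see this, write the combination and $U$ as polynomials in $s=r^{1/N}$, $N$ even, and divide by $(s-1)^2$. The quotient of $U$ has all coefficients positive.

Let $E_1$ be the real closure of $E(H)$, embedded in $F_2$ by $H\mapsto H'$. Write $\Delta e=e-e'$. Suppose that $\delta$ is an $E$-derivation of $F_1$ such that $\delta H=H$, $\delta u/u$ is finite for $u\ne0$, and $\delta u$ is infinitesimal for finite $u$. We let it act on the first tensor factor.

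**Lemma 4.3.** *For every finite $e\in E_1$, both $\sigma\Delta e$ and $\Delta e-2\sigma\,\delta e$ belong to $\mathfrak m\mathcal N$.*

**Proof:** Call $e$ *good* if this holds. For good $e_1,e_2$ we have $\Delta e_1\Delta e_2\in\mathfrak m\mathcal N$. So the product rule shows that the good elements form a ring.

This ring contains $\mathcal O_E$. It contains each finite $e=cH^a$ with $c\in E$ and $0<|a|\le1/2$, since such an $e$ is infinitesimal and $\Delta e$ equals $e'(r^a-1)$ or $e(1-r^{-a})$. Taking powers, it contains all finite monomials $cH^a$.

Now let $e\in\mathcal O_{E_1}$ be a root of $F(t)=\sum a_it^i$, where the $a_i$ are good and $F_t(e)$ is a unit. We may take its residue to be one. Taylor expansion gives
$$F_t(e)\Delta e+\sum_ie^i\Delta a_i\in B(\Delta e)^2+\sum_iB\,\Delta e\,\Delta a_i.\tag{7}$$
Hence $w\Delta e=-\sum_ie^i\Delta a_i$ for some $w\in1+\mathfrak m$.

For $z=r^{1/2}e-e'=\Delta e+\sigma e$, it follows that $w^2z^2\in\mathcal N$. Both $z^2$ and $(w^2-\frac12)z^2$ lie in $\mathcal C$, so $z^2\in\mathcal N$. Since $(z\pm\sigma)^2\in\mathcal C$, also $z\sigma\in\mathcal N$. Therefore $\sigma\Delta e$ and $(\Delta e)^2$ lie in $\mathcal N$.

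Multiply the identity $\Delta e=-\sum_ie^i\Delta a_i+(1-w)\Delta e$ first by $\sigma$ and then by $\Delta e$. This shows that $\sigma\Delta e$ and $(\Delta e)^2$ lie in $\mathfrak m\mathcal N$. Now (7) shows that $e$ is good.

Thus the good ring is closed under inverses of units and under Hensel roots. It therefore contains the henselization of the valuation ring of $E(H^{\mathbb Q})$. This henselization is $\mathcal O_{E_1}$, because the value group is divisible and the residue field is $\mathbb R$ [13]. □

**Lemma 4.4.** *Let $f$ be a strictly convex polynomial of degree at most ten over $E$, and let $x\in F_1^n$, $a\in F_2^n$. Put $D=D_f(x,a')\in F_1\otimes_EF_2$.*

(i) *$D\in\Sigma$.*

(ii) *If $x$, $a$ and the coefficients of $f$ are finite, and the residue of $f$ is strictly convex, then $D-\epsilon|\nabla f(x)-\nabla f(a)'|^2\in\Sigma_b$ for some real $\epsilon>0$.*

**Proof:** We use induction on the transcendence degree of $E(x)$ over $E$. Under the hypotheses of (ii), the Hessian of $f$ is finite at finite points, so
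$$|\nabla f(y)-\nabla f(c)|^2\lesssim D_f(y,c)\qquad\text{for finite }y,c.\tag{8}$$
This settles the case $x\in E^n$, in which everything lies in $F_2$.

We may enlarge the fields. Indeed, a real closed extension of $E$, or of $F_1$, embeds over that field into an ultrapower of it. A representation over ultrapowers maps to one in $(F_1\otimes_EF_2)^{\mathcal U}$, and descends by Łoś's theorem. So assume that $E$ is a Hahn field and $x\notin E^n$.

By (6) and the nested coset property, some $c\in E^n$ minimizes $D_f(x,c)$ up to finite factors. Translate $c$ to $0$ and subtract the tangent function. Put $H=f(x)$ and $H'=f(a)'$.

If $H\asymp e\in E$, apply Lemma 4.2 with $h=e$. Then $x$ is finite in the new basis, and its residue is a strictly better choice of $c$. So $H\not\asymp e$ for all $e\in E$. In case (ii), minimality and strict convexity of the residue show that $c$, $H$ and $H'$ are finite.

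Observe that if $D-\epsilon(H+H')$ is a sum of products $uv'$ of nonnegative elements, finite in case (ii), then the lemma follows from (8). This is what happens in the first two cases below. The case $a=c$ is immediate.

*Case 1: $H$ and $H'$ define different cuts in $E$.* Choose a positive $e\in E$ between them and normalize by Lemma 4.2 with $h=e$. We have
$$D=H+D_f(0,a)'-\nabla f(a)'\cdot x,\qquad D_f(0,a)\asymp f(a).$$

If $H\ll e\lesssim H'$, then $x$ is infinitesimal. Also $|\nabla f(a)|\lesssim f(a)$, because $f(a+u)\lesssim f(a)+e$ for finite $u$. So the last term of $D$ lies in $H'\mathfrak m$.

If $H'\lesssim e\ll H$, then $|\nabla f(a)|\lesssim e$, and $|x|\lesssim(H/e)^{1/2}$ by (6). So the last term lies in $H\mathfrak m$. Either way the observation applies.

In the remaining cases the cuts agree. Lemma 4.2 then gives one basis, one weight vector $w$ and one residue $g$ for both $H$ and $H'$. Write
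$$x=H^w\xi,\qquad a'=H'^w\alpha',\qquad \pi=\nabla f_H(\xi),\qquad \pi'=\nabla f_{H'}(\alpha').$$
These vectors $\xi,\alpha',\pi,\pi'$ are finite, and $g(\bar\xi)=g(\bar\alpha)=1$. With $\gamma=f_H(\xi)$,
$$D/H'=\gamma r-\sum_i\pi_i'\xi_ir^{w_i}+\bigl(\pi'\cdot\alpha'-f_{H'}(\alpha')\bigr).\tag{9}$$
Replacing the coefficients in (9) by their residues gives the polynomial $P$ of Lemma 4.1.

*Case 2: $\bar\xi\ne\bar\alpha$.* By Lemma 4.1(ii), the infinitesimal errors in (9) can be absorbed, and $D/H'-\epsilon(1+r)\in\mathcal C$. The observation applies again.

*Case 3: $\bar\xi=\bar\alpha$.* Put $v=(w_i\bar\xi_i)_i$. We first multiply $H$ and $H'$ by factors of residue one so that
$$\pi\cdot v=\pi'\cdot v=1.\tag{10}$$
Replacing $H$ by $\rho H$ turns the first condition into $\sum_i\rho^{w_i-1}\pi_iv_i=1$. Modulo infinitesimals this has the root $\rho=1$, with derivative $-2\int_0^1\Theta_{\bar\xi}\ne0$. So Hensel's lemma applies, and the same holds for $H'$. Formula (9) remains valid, and $H$ is still algebraic over $E(x)$.

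Enlarge $F_1$ to a Hahn field extending the Hahn field $E$, in which $H$ is a monomial $t^{\beta_0}$ [10]. Choose a $\mathbb Q$-linear map $\lambda$ from its value group to $\mathbb Q$ that vanishes on the value group of $E$ and has $\lambda(\beta_0)=1$. Then $\delta(\sum a_\beta t^\beta)=\sum\lambda(\beta)a_\beta t^\beta$ has the properties required in Lemma 4.3.

Let $D_1\in B$ be the right side of (9) with $r$ replaced by $1$. Its image in $F_1\otimes_{E_1}F_2$ is $D_{f_H}(\xi,\alpha')$. The transcendence degree of $\xi$ over $E_1$ is smaller than that of $x$ over $E$, so (ii) applies to $f_H$.

By flatness, the kernel $I$ of $B\to F_1\otimes_{E_1}F_2$ is generated by the elements $\Delta e$ with $e\in\mathcal O_{E_1}$. Lifting the representation given by (ii), we get
$$D_1=\sum_jb_jd_j^2+G,\qquad G\in I,\tag{11}$$
where $b_j=u_jv_j'$ is a product of nonnegative finite elements and $d_j=\phi_j-\psi_j'$.

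The residue of $D_1$ is zero, so we may take all $\phi_j,\psi_j$ infinitesimal. If their residues agree, subtract that constant. If not, the term is a sum of products $uv'$ of residue zero, and each such product has an infinitesimal factor that we write as a square.

By the margin in (ii), we may also assume that the $d_j$ include each $\pi_i-\pi_i'$, with positive real $b_j$. By Lagrange's identity, we may likewise include any finitely many elements $m\cdot\pi-m'\cdot\pi'$ with $m\in\mathcal O_{E_1}^n$.

Lemma 4.3 gives $G\in2\sigma\,\delta G+\mathfrak m\mathcal N$, and we have $\delta(b_jd_j^2)\in b_jd_j\mathfrak m$. In (9), write $r^a-1=2a\sigma+R_a$ with $R_a\in\mathcal N$. By Euler's identity, the terms containing the $R_a$ add up to $P$ modulo $\mathfrak m\mathcal N$. Using (11), we find
$$D/H'\in P+\sum_jb_jd_j^2+2\sigma\Lambda+\sum_jb_j\sigma d_j\mathfrak m+\mathfrak m\mathcal N,$$
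where $\Lambda=\gamma-\pi'\cdot w\xi+\delta D_1$ and $w\xi=(w_i\xi_i)_i$.

Applying $\delta$ to $f(x)=H\gamma$ gives $\gamma+\delta\gamma=\pi\cdot(w\xi+\delta\xi)$. Also $\delta D_1=\delta\gamma-\pi'\cdot\delta\xi$. By (10),
$$\Lambda=(\pi-\pi')\cdot(w\xi+\delta\xi-v).$$
The last factor is infinitesimal, so $2\sigma\Lambda$ lies in $\sum_jb_j\sigma d_j\mathfrak m$.

Put $z_j=r^{1/2}\phi_j-\psi_j'=d_j+\sigma\phi_j$. Then
$$D/H'\in P+\sum_jb_jz_j^2+\sum_jb_j\sigma z_j\mathfrak m+\mathfrak m\mathcal N.$$
Here $(z_j\pm\sigma)^2\in\mathcal C$, and $P-\epsilon U\in\mathcal C$ by Lemma 4.1(i). Thus all the errors can be absorbed, and for some real $\epsilon>0$,
$$D/H'-\epsilon\Bigl(U+\sum_jb_jz_j^2\Bigr)\in\mathcal C.\tag{12}$$
This proves (i).

For (ii), return to the original coordinates. Each component of $\nabla f(y)-\nabla f(c)$ has the form $H^{1/2}m\cdot\nabla f_H(\eta)$, where $\eta$ is the normalized position of $y$ and $m\in E_1^n$. If $\eta$ is finite, then so is $y$, and (8) shows that $m\cdot\nabla f_H(\eta)$ is finite. Since the gradients of $g$ span $\mathbb R^n$, the vector $m$ is finite.

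Include $m\cdot\pi-m'\cdot\pi'$ among the $d_j$. The corresponding component of $\nabla f(x)-\nabla f(a)'$ then equals $H'^{1/2}(z_j+\lambda\sigma)$ for some real $\lambda$. Since $2z_j^2+2\lambda^2U-(z_j+\lambda\sigma)^2\in\mathcal C$, assertion (ii) follows from (12). □

**Theorem 4.1.** *The epigraph of every convex polynomial on $\mathbb R^n$ of degree at most ten is second-order cone representable.*

**Proof:** A convex polynomial is a linear function plus a strictly convex polynomial composed with a linear map. So we may assume that $f$ is strictly convex.

We use the criterion of [16, Theorem 3.10]. A closed convex semialgebraic set $K$ is second-order cone representable if the following holds for every real closed field $F\supset\mathbb R$: whenever an affine function with coefficients in the second factor of $F\otimes_{\mathbb R}F$ is nonnegative on $K_F$, its value at any point of $K_F$ in the first factor lies in $\Sigma$.

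By (6), $f$ grows at least quadratically, so $\nabla f$ is surjective. Every affine function that is nonnegative on the epigraph is therefore a nonnegative constant plus a nonnegative multiple of some $t-f(a)-\langle\nabla f(a),y-a\rangle$. The value of the latter function at a point $(x,t)$ of the epigraph is $(t-f(x))+D_f(x,a')$. This lies in $\Sigma$ by Lemma 4.4(i). □

**Corollary 4.1.** *If all $f_i$ in (1) have degree at most ten, then $\{(x,t)\mid x\in\mathcal R,\ f_0(x)\le t\}$ is the projection of the feasible set of a second-order cone programme. No boundedness or constraint qualification is needed.*

**Remark 1.** By Theorem 3.1, the degree bound in Theorem 4.1 cannot be removed. The proof of Lemma 4.1 stops working at degree twelve, where a monomial can be linear in the variables of weight $1/6$. We have not determined the least degree at which the theorem itself fails.

**Remark 2.** Theorem 3.1 allows any number of constraints, but it bounds their width and assumes tameness. It does not exclude semidefinite lifts whose block size depends on the polynomial.

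## References

1. G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," SIAM J. Appl. Algebra Geom., vol. 3, 2019.
2. B. Bank and R. Mandel, Parametric Integer Optimization, Akademie-Verlag: Berlin, 1988.
3. E.G. Belousov and D. Klatte, "A Frank-Wolfe type theorem for convex polynomial programs," Comput. Optim. Appl., vol. 22, pp. 37–48, 2002.
4. A. Ben-Tal and A. Nemirovski, Lectures on Modern Convex Optimization, SIAM, 2001.
5. M. Bodirsky, M. Kummer and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.
6. L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
7. H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," Math. Program., vol. 175, 2019.
8. J. Gouveia, P.A. Parrilo and R.R. Thomas, "Lifts of convex sets and cone factorizations," Math. Oper. Res., vol. 38, 2013.
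9. J.W. Helton and J. Nie, "Semidefinite representation of convex sets," Math. Program., vol. 122, 2010.
10. I. Kaplansky, "Maximal fields with valuations," Duke Math. J., vol. 9, 1942.
11. Z.-Q. Luo and S. Zhang, "On extensions of the Frank-Wolfe theorems," Comput. Optim. Appl., vol. 13, pp. 87–110, 1999.
12. W.T. Obuchowska, "On generalizations of the Frank-Wolfe theorem to convex and quasi-convex programmes," Comput. Optim. Appl., vol. 33, pp. 349–364, 2006.
13. A. Prestel and A.J. Engler, Valued Fields, Springer, 2005.
14. R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
15. J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," SIAM J. Optim., vol. 30, 2020.
16. C. Scheiderer, "Second-order cone representation for convex sets in the plane," SIAM J. Appl. Algebra Geom., vol. 5, 2021; arXiv:2004.04196.
17. C. Scheiderer, "Smooth hyperbolicity cones are second-order cone representable," arXiv:2509.17121.
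18. L. Slot, D. Steurer and M. Wiedmer, "Hesse's redemption: Efficient convex polynomial programming," arXiv:2511.03440.
19. T. Terlaky, "On $l_p$ programming," European J. Oper. Res., vol. 22, pp. 70–100, 1985.
20. A.J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," J. Amer. Math. Soc., vol. 9, 1996.
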